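Claude

*Autonomous unpublished manuscript*

*Mathematics*

# On the Number of Empirical Transformed Moments That Belong to a Distribution

**ABSTRACT.** Moment-based estimates of a quantile function insert empirical transformed moments into an inversion formula. We ask up to which order these empirical quantities are the transformed moments of any continuous distribution. The quantile density is assumed to be positive, continuous and regularly varying at both ends, with extreme value indices less than one. For the unbiased estimates, or equivalently the sample L-moments, the largest such order divided by $\sqrt n$ converges in distribution. The limit is nondegenerate and depends only on the two indices. For the estimates with plotting positions $(i-c)/n$, $0\le c\le1$, an explicit deterministic equivalent of the largest order is found when the support starts at zero, the lower index is negative and the upper index is nonpositive. In that class the best position is $c=(3-\sqrt3)/6$. For a positive continuous density on an interval $[0,x_+]$, the largest order grows like $n^{1/3}$ for the plug-in estimate and like $n^{3/8}$ for the best position.

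**Key words:** quantile function, transformed moments, L-moments, truncated moment problem, plotting position

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an i.i.d. sample from a continuous distribution function (*df*) $F$ with finite mean and quantile function $Q$. The transformed moments of $F$ are

$$m^+(j,F)=\int xF(x)^j\,dF(x)=\int_0^1Q(u)u^j\,du,\qquad j=0,1,\dots$$

They are also called probability weighted moments [1], and are related to the L-moments [2] by an invertible triangular transformation. The usual estimates are

$$\hat m_j^{c}=\frac1n\sum_{i=1}^nX_{(i)}\Big(\frac{i-c}n\Big)^j,\qquad \hat m_j^{U}=\frac1n\sum_{i=1}^nX_{(i)}\binom{i-1}{j}\Big/\binom{n-1}{j}.$$

The value $c=0$ gives the plug-in estimate, and $c=0.35$ is recommended in [3]. The estimate $\hat m^U_j$ is unbiased [4] and yields the sample L-moments. The two kinds are compared in [5].

Sborshchikovi [6] inverts the moments of orders $0,\dots,\alpha$ to approximate $Q$, and then substitutes $\hat m_0^0,\dots,\hat m_\alpha^0$, with $\alpha$ growing with $n$. A growing number of L-moments is also used in [7]. It is natural to ask whether the moment problem being inverted has a solution at all.

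Call a vector $(m_0,\dots,m_\alpha)$ *realizable* if $m_j=m^+(j,G)$, $j\le\alpha$, for some continuous *df* $G$ on the real line with finite mean. Denote by $K_n^c$ and $K_n^U$ the largest $\alpha\le n-1$ for which the corresponding empirical vector is realizable.

Deterministic criteria of this kind, stated for expected order statistics, go back to Kadane [8]; see [9] for later work. It is also known that in small samples the L-moment ratios can violate the bounds that hold for populations [10]. We know of no result on the growth of $K_n^c$ or $K_n^U$. The aim of this note is to find their asymptotic behavior.

We assume throughout the following condition.

**(R)** The derivative $q=Q'$ is positive and continuous on $(0,1)$. The functions $a_0(t)=q(1/t)/t$ and $a_1(t)=q(1-1/t)/t$ are regularly varying at infinity, with indices $\gamma_0<1$ and $\gamma_1<1$.

Here $\gamma_0,\gamma_1$ are the extreme value indices of the lower and upper tails. The normal, gamma and beta laws satisfy (R), as do Pareto laws with finite mean. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem as given in [11].

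Some further notation is needed. Put $A_\nu=4^{\nu+1}\Gamma(\nu+1)\Gamma(\nu+2)$. Let $\mathcal E(\tau)$ be the class of entire functions $f$ that are nonnegative and of at most polynomial growth on $[0,\infty)$, and for which $f(z^2)$ has exponential type at most $2\tau$. Let $\mathcal S(\tau)$ consist of those $f\in\mathcal E(\tau)$ that decrease faster than every power on $[0,\infty)$.

Let $S_1<S_2<\dots$ be the points of a unit Poisson process on $(0,\infty)$. For $\gamma<1$ put

$$\Delta_i=\int_{S_i}^{S_{i+1}}t^{-1-\gamma}dt,\qquad b_i^\infty(f)=\frac{d^i}{dt^i}\big(e^tf(t)\big)\Big|_{t=0},\qquad \Lambda_\gamma(f)=\sum_{i\ge1}\Delta_i\,b_i^\infty(f),$$

$$\kappa_\gamma=\sup\{\tau>0:\ \Lambda_\gamma(f)\ge0\text{ for all }f\in\mathcal S(\tau)\text{ with }f(0)=0\},\qquad\sup\emptyset=0 .$$

We shall see that the series converges absolutely.

## Results

Put $c_*=(3-\sqrt3)/6=0.2113\ldots$ and $y=\frac12-c$, and define $r$ and $\omega$ as follows.

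| Position | $r$ | $\omega$ |
|---|---|---|
| $0\le c<c_*$ | 2 | $y^2-\frac1{12}$ |
| $c_*\le c<\frac12$ | 3 | $\frac y{12}+\frac1{144y}$ |
| $c=\frac12$ | 2 | $\frac1{12}\Big(1-\gamma_1+(2-\gamma_1)\sqrt{\frac{1-\gamma_1}{3-\gamma_1}}\Big)$ |
| $\frac12<c\le1$ | 1 | $-y$ |

**Theorem 1.** *Let (R) hold with $Q(0+)=0$, $\gamma_0<0$ and $\gamma_1\le0$, and let $0\le c\le1$. Then $K_n^c/k_n\to1$ in probability, where $k_n=o(\sqrt n)$ is determined up to asymptotic equivalence by*

$$\omega\,Q(1-1/n)\,(k_n^2/n)^r\sim A_{r-1-\gamma_1}\,a_1(k_n^2).\tag{1}$$

*Among all $c\in[0,1]$, the sequence $k_n$ is asymptotically largest for $c=c_*$.*

For instance, if $F$ has a positive continuous density on its support $[0,x_+]$, then the plug-in moments are realizable up to order $\big(4608\,n^2/(x_+F'(x_+))\big)^{1/6}(1+o_P(1))$ and no further.

**Theorem 2.** *Let (R) hold. Then*

$$K_n^U/\sqrt n\ \xrightarrow{d}\ \min(\kappa_{\gamma_0},\kappa'_{\gamma_1}),$$

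*where $\kappa'$ is built from an independent Poisson process. For every $\gamma<1$ we have $0<\kappa_\gamma<\infty$ almost surely, and $\mathsf P(\kappa_\gamma\le\tau)>0$ for every $\tau>0$. In particular, the limit is not degenerate.*

In Theorem 1 the obstruction is a boundary term of the Euler–Maclaurin formula. In Theorem 2 this term is absent, and the obstruction is the randomness of the extreme spacings. The proofs need five lemmas.

Let $\mathcal C_k$ be the set of nonzero polynomials of degree at most $k$ that are nonnegative on $[0,1]$ and vanish at $0$ and $1$. Put $\|P\|=\int_0^1|P|\,dQ$. The first lemma is a form of the classical criterion (cf. [8]).

**Lemma 1.** *The vector $(m_0,\dots,m_\alpha)$ is realizable if and only if*

$$L(P):=-\sum_j(j+1)p_{j+1}m_j>0\quad\text{for every }P=\sum_j p_ju^j\in\mathcal C_{\alpha+1}.$$

**Proof.** If $G$ realizes the vector, integration by parts gives $L(P)=\int P\,dQ_G$, and $Q_G$ is strictly increasing.

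Conversely, suppose that $R\mapsto L(u(1-u)R)$ is strictly positive on the nonzero nonnegative polynomials of degree less than $\alpha$. Then it lies in the interior of the moment cone of $[0,1]$. The moment vectors of positive continuous densities form a dense convex subset of this cone, so the functional is represented by such a density $\rho$. Define $Q_G$ by $Q_G'=\rho/(u(1-u))$ and $\int Q_G=m_0$. This matches all the $m_j$, since the constants and the derivatives $P'$ span the polynomials of degree at most $\alpha$. ∎

Write $L_n^U$ and $L_n^c$ for the functionals of the two estimates. Let $D_i=X_{(i+1)}-X_{(i)}$ and $i^*=\min(i,n-i)$ for $1\le i<n$. Define the Bernstein coefficients $b_i(P)$ by $P=\sum_i b_i(P)\binom niu^i(1-u)^{n-i}$, so that $b_i(u^j)=\binom ij/\binom nj$. Note that $n(b_{i+1}(P)-b_i(P))$ is the $i$-th Bernstein coefficient of $P'$ in degree $n-1$.

With $B_j$ the Bernoulli polynomials, put

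$$\tilde P=\sum_{j\ge0}\frac{(-1)^jB_j(c)}{j!\,n^j}P^{(j)},\qquad\text{so that}\quad \tilde P(x)-\tilde P(x-1/n)=\frac1nP'(x-c/n).$$

For $P\in\mathcal C_k$, $k\le n$, summation by parts gives

$$L_n^U(P)=\sum_{i=1}^{n-1}D_ib_i(P),\qquad L_n^c(P)=\sum_{i=1}^{n-1}D_i\tilde P(i/n)+X_{(1)}\tilde P(0)-X_{(n)}\tilde P(1).\tag{2}$$

The expected spacings are $d_i=\mathsf ED_i=\int\binom niu^i(1-u)^{n-i}dQ(u)$. Hence

$$\sum_id_ib_i(P)=\|P\|.\tag{3}$$

Also $(n+1)d_i=\mathsf Eq(V)$ with $V\sim Beta(i+1,n-i+1)$. Since $\gamma_0,\gamma_1<1$, Potter's bounds make $q(V)/q(i/n)$ uniformly integrable. Therefore $d_i\asymp q(i/n)/n$ uniformly in $i$ and $n$, and $d_i\sim q(i/n)/n$ as $i^*\to\infty$.

Fix $0<\eta<1-\max(\gamma_0,\gamma_1,0)$ and a sufficiently large $p$. For a polynomial $P$ of degree at most $k$, where $k\ge2$, put $T(\theta)=P(\sin^2(\theta/2))$ and

$$P^*(x)=\int_{\mathbb R}|T(\theta-s)|\,k(1+k|s|)^{-p}\,ds,\qquad x=\sin^2(\theta/2).$$

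If $x'$ corresponds to $\theta'$, then

$$P^*(x)\le(1+k|\theta-\theta'|)^pP^*(x').\tag{4}$$

Constants $C$ may depend on $F$, $p$, $\eta$ and $\tau$. In the next lemma, the weighted estimates follow the theory of doubling weights [12], and the expansion of $b_i(P)$ is of the kind used by Lorentz [13].

**Lemma 2.** *(a) For $x\in[0,1]$, $v=x(1-x)$, $z\in\mathbb C$ and $j\ge1$,*

$$|P(z)|\le CP^*(x)e^{Ck|z-x|^{1/2}},\qquad |P^{(j)}(x)|\le P^*(x)\min\Big\{\frac{(Ck^2)^j}{j!},\Big(\frac{Ck}{\sqrt v}\Big)^j\Big\}.$$

*(b) For $P\in\mathcal C_k$ we have $P^*(0)\le C\|P\|/a_0(k^2)$ and $P^*(1)\le C\|P\|/a_1(k^2)$.*

*In (c) and (d), let $P\in\mathcal C_k$ and $\lambda=k^2/n\le\tau^2$, with $n$ large.*

*(c) $\sum_id_iP^*(i/n)\le C\lambda^{\eta-1}\|P\|$.*

*(d) We have $|\tilde P-P|\le C\lambda P^*$ on $[0,1]$. For $x=i/n$ and $1\le i<n$,*

$$|b_i(P)-P(x)|\le C\lambda P^*(x),\qquad |b_i(P)|\le C\min(1,\lambda i^*)P^*(x).$$

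*If also $i\le n-2$, then $|b_{i+1}(P)-b_i(P)|\le CP^*(x)/\sqrt{i^*}$.*

**Proof.** (a) Choose $\psi$ whose Fourier transform is smooth, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For complex $\zeta$ we have $T(\theta+\zeta)=\int T(\theta-s)\,k\psi(k(s+\zeta))\,ds$. Since $|\psi(w)|\le Ce^{2|\operatorname{Im}w|}(1+|w|)^{-p}$, it follows that

$$|T(\theta+\zeta)|\le Ce^{3k|\zeta|}P^*(x).$$

Let $\zeta$ be a solution of $z=\sin^2((\theta+\zeta)/2)$ of least modulus. Then $z-x=\sin(\zeta/2)\sin(\theta+\zeta/2)$. Since $|\sin w|\ge\frac2\pi\operatorname{dist}(w,\pi\mathbb Z)$, we get

$$|z-x|\ge\pi^{-2}|\zeta|\operatorname{dist}(\zeta+2\theta,2\pi\mathbb Z).$$

By minimality the last distance is at least $|\zeta|$. By the triangle inequality it is then at least $\frac12\operatorname{dist}(2\theta,2\pi\mathbb Z)\ge2\sqrt v$. Thus $|\zeta|\le C\min(|z-x|^{1/2},|z-x|/\sqrt v)$. This gives the first bound. Cauchy's inequality on the circles of radii $j^2/k^2$ and $j\sqrt v/k$ gives the second.

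(b) Write $dQ=W(\theta)\,d\theta$ on $(0,\pi)$. Let $W_k$ equal $W$ on $[1/k,\pi-1/k]$, and extend it by continuity as a constant on each of the two remaining intervals. Then extend it evenly and $2\pi$-periodically. By Potter's bounds, $W_k(\theta)\le C(1+k|\theta-\theta'|)^{p_0}W_k(\theta')$, where $p_0$ depends only on $F$. Hence, for $p>p_0+1$,

$$\int_0^\pi P^*W_k\,d\theta\le C\int_0^\pi|T|W_k\,d\theta .$$

By (a) and (4), the points within $\delta/k$ of $0$ or $\pi$ contribute at most $C\delta\int P^*W_k$ to the right side. For small fixed $\delta$ this is absorbed by the left side. Elsewhere $W_k\le C_\delta W$. So

$$\int_0^\pi P^*W_k\,d\theta\le C\|P\|.\tag{5}$$

Now (b) follows from (4), (5) and $W_k(0)/k\asymp a_0(k^2)$, and from the same relation at $\pi$.

(c) By (4) and $d_i\asymp q(i/n)/n$, the sum is at most $C\int_{1/2n}^{1-1/2n}P^*dQ$. The part over $[k^{-2},1-k^{-2}]$ is at most $C\|P\|$ by (5). For $u\le k^{-2}$ we have $q(u)\le Cq(k^{-2})(k^2u)^{\eta-2}$. So the part over $[1/2n,k^{-2}]$, if present, is at most $CP^*(0)a_0(k^2)\lambda^{\eta-1}$, and (b) applies. The other end is the same.

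(d) The bound for $\tilde P$ follows from (a) and $|B_j(c)|\le j!$.

For $x=i/n$, write $b_i(P)=\sum_jt_jP^{(j)}(x)/j!$ with $t_j=b_i((u-x)^j)$. Then

$$\sum_j\binom njt_jz^j=(1+(1-x)z)^i(1-xz)^{n-i}.$$

In particular $t_0=1$ and $t_1=0$. Since $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$, the right side has modulus at most $e^{nv|z|^2/2}$. Cauchy's inequality with $|z|^2=j/(nv)$, together with $\binom nj\ge(n/j)^j$, gives $|t_j|\le(ejv/n)^{j/2}$. By (a),

$$|b_i(P)-P(x)|\le P^*(x)\sum_{j\ge2}\frac{(C\lambda j)^{j/2}}{j!}\le C\lambda P^*(x).$$

If $\lambda i^*\le1$, expand $P(0)=0$ or $P(1)=0$ about $x$. By (a) this gives $|P(x)|\le C\lambda i^*P^*(x)$, and the bound for $|b_i(P)|$ follows.

Finally, apply the same expansion to $P'$ in degree $n-1$ at the point $i/(n-1)$, and use (4). This gives $n|b_{i+1}(P)-b_i(P)|\le CP^*(x)k/\sqrt v$, which is the last claim. ∎

We now place all the samples on one probability space. Let $E_i,E_i'$, $i\ge0$, be independent standard exponential variables, and let $S_i=E_0+\dots+E_{i-1}$. Define $S_i'$ in the same way. For given $n$, put $e_i=E_i$ for $i\le n/2$ and $e_i=E'_{n-i}$ for $n/2<i\le n$. Set

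$$X_{(i)}=Q\Big(\frac{e_0+\dots+e_{i-1}}{e_0+\dots+e_n}\Big).$$

For each $n$ these have the law of the order statistics. We shall prove that the limits in both theorems hold almost surely on this space.

From now on constants may depend on the sample point. Each statement about the endpoint $0$ has a counterpart at $1$, with $a_1,\gamma_1,S'$ in place of $a_0,\gamma_0,S$.

**Lemma 3.** *Almost surely the following hold.*

*(a) For fixed $i$, $D_i/a_0(n)\to\Delta_i$, where $\gamma=\gamma_0$. Moreover $D_i\le Ca_0(n)i^{p_1}$ for $1\le i<n$, where $p_1$ depends only on $F$.*

*(b) In Lemma 2(c), $d_i$ may be replaced by $D_i$.*

*(c) For all $\tau,\varepsilon>0$ there is $M$ such that, for all large $n$ and all $P\in\mathcal C_{\tau\sqrt n}$,*

$$\Big|\sum_{i^*>M}(D_i-d_i)b_i(P)\Big|\le\varepsilon\|P\|.$$

*(d) If $k=o(\sqrt n)$, then $L_n^U(P)=(1+o(1))\|P\|$ uniformly in $P\in\mathcal C_k$.*

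**Proof.** The strong law of large numbers and regular variation give the limit in (a). They also give $D_i\le Cd_ie_i$ for all $i$, and $D_i=d_ie_i(1+o(1))$ as $i^*\to\infty$. Since $e_i\le Ci$, Potter's bounds complete (a).

By Chernoff's bound and the Borel–Cantelli lemma, for every fixed $C$,

$$\max_{l\le C\sqrt s}\Big|\sum_{i=s}^{s+l}(E_i-1)\Big|=o(\sqrt s)\quad\text{as }s\to\infty,$$

and the same holds for $E'$. Divide each half of the range $i^*>M$ into blocks $J$ of consecutive integers, of length comparable to $\sqrt{i^*}$. On a block with first element $s$, the ratio $d_i/d_s$ tends to $1$ uniformly as $M\to\infty$. Hence every subinterval $I\subset J$ satisfies

$$\Big|\sum_{i\in I}(D_i-d_i)\Big|\le\varepsilon_Md_s|J|,\qquad\text{where }\varepsilon_M\to0.\tag{6}$$

By (4), $P^*(i/n)$ varies by a bounded factor on $J$. Together with (6) and the boundedness of $D_i/d_i$ for $i^*\le M$, this gives (b).

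For (c), take $k=\tau\sqrt n$. By Lemma 2(d), both the maximum and the total variation of $b_i(P)$ on $J$ are at most $CP^*(s/n)$. Summation by parts and (6) bound the contribution of $J$ by $C\varepsilon_M\sum_{i\in J}d_iP^*(i/n)$. Now sum over the blocks and use Lemma 2(c).

For (d), use (2), (3), and part (c) with $\tau=1$. By (b) and Lemma 2(c),(d), the terms with $i^*\le M$ contribute at most $CM\lambda^\eta\|P\|$, and $\lambda\to0$. ∎

Put $\|f\|_\gamma=\int_0^\infty f(t)t^{-1-\gamma}dt$, and let $N\to\infty$. Consider polynomials $P_N$ of degree $O(N)$ that are nonnegative on $[0,1]$. We call them *localized with limit $f$* if $P_N(t/N^2)\to f(t)$ for $t\ge0$, and

$$P_N(u)\le C_\ell(1+N^2u)^{-\ell}\quad\text{on }[0,1]\text{ for every }\ell .$$

**Lemma 4.** *(a) Let $P_N\in\mathcal C_{\tau N}$ and $\|P_N\|=1$. Then $a_0(N^2)P_N(u)\le C(1+N^2u)^{p/2}$ on $[0,1]$. Along a subsequence, $a_0(N^2)P_N(t/N^2)$ converges locally uniformly in $\mathbb C$ to some $f\in\mathcal E(\tau)$, with $f(0)=0$ and $\|f\|_{\gamma_0}\le\liminf\int_0^{1/2}P_N\,dQ$.*

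*(b) Every $g\in\mathcal S(\tau)$ is the limit of a localized sequence $G_N$ of degree at most $\tau N$.*

*(c) Let $P_N\in\mathcal C_{O(N)}$ be localized with limit $f$. Then the convergence is locally uniform in $\mathbb C$, and $\|P_N\|/a_0(N^2)\to\|f\|_{\gamma_0}$. If $N=\sqrt n$, then $b_i^\infty(f)$ decreases faster than every power of $i$, and $L_n^U(P_N)/a_0(n)\to\Lambda_{\gamma_0}(f)$.*

**Proof.** (a) The bound and the compactness follow from (4), Lemma 2(a),(b) and Montel's theorem. The functions $a_0(N^2)P_N(\sin^2(z/N))$ have type at most $2\tau$ and are bounded by $C(1+|z|)^p$ on the real line. By the Phragmén–Lindelöf principle they are bounded by $C(1+|z|)^pe^{2\tau|\operatorname{Im}z|}$ in the plane. So is their limit $f(z^2)$. The last inequality is Fatou's lemma.

(b) Put

$$G_N(\sin^2(\theta/2))=\sum_{l\in\mathbb Z}g\big(N^2(\theta+2\pi l)^2/4\big).\tag{7}$$

By the Paley–Wiener theorem and Poisson summation, the right side is an even trigonometric polynomial of degree at most $\tau N$. The rapid decrease of $g$ gives the other properties.

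(c) The definition of $P^*$ gives $P_N^*(u)\le C(1+N^2u)^{-p/2}$. Lemma 2(a) and Vitali's theorem then give locally uniform convergence. In particular $P_N(t/N^2)\le Ct$ for $0\le t\le1$.

For the norm, use dominated convergence on $[0,\frac12]$. On $[\frac12,1]$, Markov's inequality for the derivative gives $P_N(u)\le C_\ell N^{-\ell}(1-u)$ for every $\ell$, so this part is negligible.

Let $N=\sqrt n$. Since $n^jb_i(u^j)\to i!/(i-j)!$ for $j\le i$, and $b_i(u^j)=0$ for $j>i$, we have $b_i(P_N)\to b_i^\infty(f)$. By Lemma 2(d), $|b_i(P_N)|\le Ci^{-p/2}$, where $p$ may be taken arbitrarily large. Lemma 3(a) and dominated convergence finish the proof. ∎

If $f\in\mathcal S(\tau)$ and $f(0)=0$, apply (b) to $g=f/t$. Then

$$nu(1-u)G_{\sqrt n}(u)\ \text{ is localized with limit }f.\tag{8}$$

So $\Lambda_\gamma(f)$ converges absolutely. It is continuous on the separable space of rapidly decreasing sequences $(b_i^\infty(f))$, so $\kappa_\gamma$ is measurable.

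We also need a cutoff function. Fix a smooth even probability density $\chi$ supported in $[-1,1]$, and put

$$\phi_\sigma(z^2)=\Big(\int\chi(s)\cos(\sigma sz)\,ds\Big)^2 .$$

Then $\phi_\sigma\in\mathcal S(\sigma)$, and $0\le\phi_\sigma\le1=\phi_\sigma(0)$ on $[0,\infty)$. The Fourier transform of $\phi_\sigma(z^2)$ is nonnegative.

The first inequality of the next lemma is a known extremal result (cf. [14]).

**Lemma 5.** *Let $\nu\ge0$, $g\in\mathcal E(1)$ and $\int_0^\infty g(t)t^\nu dt\le1$. Then*

$$g(0)\le\frac1{A_\nu},\qquad -\frac{\nu+1+(\nu+2)\sqrt{(\nu+1)/(\nu+3)}}{A_{\nu+1}}\le g'(0)\le\frac1{A_{\nu+1}}.$$

*The bound for $g(0)$ and the lower bound for $g'(0)$ are best possible, even within $\bigcup_{\tau<1}\mathcal S(\tau)$.*

**Proof.** An entire function of type at most $2$ that is nonnegative and of polynomial growth on the real line has the form $H(z)\overline{H(\bar z)}$, with $H$ of type at most $1$ [15, Ch. 7]. Apply this to $g(z^2)$, and write $H(z)=h(z^2)+zh_1(z^2)$. Averaging over $\pm z$ gives $g(t)=|h(t)|^2+t|h_1(t)|^2$ for $t\ge0$. Thus

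$$g(0)=|h(0)|^2,\qquad g'(0)=2\operatorname{Re}\overline{h(0)}h'(0)+|h_1(0)|^2 .$$

We use the Paley–Wiener theorem for the Hankel transform [16]. It says that the entire $h$ with $h(z^2)$ of type at most $1$ and $I:=\int_0^\infty|h|^2t^\nu dt<\infty$ are exactly the functions

$$h(t)=\int_0^1\varphi(s)\frac{J_\nu(s\sqrt t)}{(s\sqrt t)^\nu}s^{2\nu+1}ds,\qquad \varphi\in L^2([0,1],s^{2\nu+1}ds),$$

and that $I=2\langle\varphi,\varphi\rangle$. With $\mu=2^{-\nu}/\Gamma(\nu+1)$ we have

$$h(0)=\mu\langle\varphi,1\rangle,\qquad h'(0)=-\frac{\mu\langle\varphi,s^2\rangle}{4(\nu+1)},\qquad\frac{\mu^2}{4(\nu+1)}=\frac1{A_\nu}.$$

The Cauchy–Schwarz inequality gives $|h(0)|^2\le I/A_\nu$. In the same way $|h_1(0)|^2\le\int|h_1|^2t^{\nu+1}dt/A_{\nu+1}$.

The form $2\operatorname{Re}\overline{\langle\varphi,1\rangle}\langle\varphi,s^2\rangle$ has extreme eigenvalues $\frac12\big((\nu+2)^{-1}\pm((\nu+1)(\nu+3))^{-1/2}\big)$. Since $A_{\nu+1}=4(\nu+1)(\nu+2)A_\nu$, the quantity $2\operatorname{Re}\overline{h(0)}h'(0)$ lies between the two values

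$$\frac{I}{A_{\nu+1}}\Big(-(\nu+1)\pm(\nu+2)\sqrt{\tfrac{\nu+1}{\nu+3}}\Big).$$

The larger value is at most $I/A_{\nu+1}$. This proves the inequalities.

The two bounds in question are attained with $h_1=0$ and a suitable real $\varphi$. To approach them within $\bigcup_{\tau<1}\mathcal S(\tau)$, replace $g$ by $g((1-2\sigma)^2t)\phi_\sigma(t)$, normalize, and let $\sigma\to0$. ∎

**Proof of Theorem 1.** Write $\gamma=\gamma_1$ and $A=A_{r-1-\gamma}$. By Karamata's theorem, $X_{(1)}=O(d_1)$ and $a_1(n)=o(Q(1-1/n))$, and $Q(1-1/n)$ is slowly varying. Hence

$$X_{(n)}=Q(1-1/n)+O(a_1(n))\sim Q(1-1/n).$$

The function $t^r/a_1(t)$ is regularly varying with index $r-\gamma>0$. So (1) determines $k_n$ up to equivalence, with $k_n\to\infty$ and $k_n=o(\sqrt n)$.

Fix $\xi>0$, and put $k=\xi k_n$ and $\lambda=k^2/n$. Take any $P_n\in\mathcal C_k$ with $\|P_n\|=1$. By Lemmas 2(d) and 3(b),(d), the sum in the formula (2) for $L_n^c(P_n)$ equals $L_n^U(P_n)+O(\lambda^\eta)=1+o(1)$. Also

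$$|X_{(1)}\tilde P_n(0)|\le C\lambda d_1P_n^*(1/n)=O(\lambda^\eta).$$

Put $f_n(t)=a_1(k^2)P_n(1-t/k^2)=\sum_{j\ge1}f_{n,j}t^j$. By Lemma 2(a),(b), $|f_{n,j}|\le C^j/(j!)^2$. With $\beta_j=-B_j(c)$,

$$-\tilde P_n(1)=\frac1{a_1(k^2)}\sum_{j\ge1}\beta_jf_{n,j}\lambda^j,\qquad\beta_1=y,\quad\beta_2=\tfrac1{12}-y^2,\quad\beta_3=y^3-\tfrac y4 .$$

The terms with $j>r$ add up to $O(\lambda^{r+1})$. By (1), $X_{(n)}\lambda^r/a_1(k^2)\to\xi^{2(r-\gamma)}A/\omega$. Consequently

$$L_n^c(P_n)=1+o(1)+\Big(\xi^{2(r-\gamma)}\frac A\omega+o(1)\Big)R_n,\qquad R_n=\sum_{j=1}^r\beta_jf_{n,j}\lambda^{j-r}.\tag{9}$$

We claim that $\liminf R_n\ge-\omega/A$. By Lemma 4(a) we may assume that $f_n\to f=\sum f_jt^j\in\mathcal E(1)$, with $\|f\|_\gamma\le1$. Note that $f_{n,1}\ge0$. There are four cases.

* Let $c>\frac12$. Then $R_n\to-\omega f_1$. Apply Lemma 5 to $f/t$ with $\nu=-\gamma$.
* Let $c=\frac12$. Then $R_n\to f_2/12$. Apply the lower bound for $g'(0)$ to $g=f/t$ with $\nu=-\gamma$.
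* Let $c<c_*$. Then $R_n=\beta_1f_{n,1}/\lambda-\omega f_{n,2}$, with $\beta_1>0$. If $f_1>0$, then $R_n\to\infty$. Otherwise apply Lemma 5 to $f/t^2$ with $\nu=1-\gamma$.
* Let $c_*\le c<\frac12$. Then $\beta_1>0$, $\beta_2\ge0$ and $\omega=\beta_2^2/\beta_1-\beta_3$. Again $R_n\to\infty$ if $f_1>0$, so let $f_1=0$. The function $f_n(t)/t$ is nonnegative at $t_n=\lambda\beta_2/\beta_1$. Hence $f_{n,1}+f_{n,2}t_n+f_{n,3}t_n^2\ge-C\lambda^3$, which means that $R_n\ge-\omega f_{n,3}-C\lambda$. The upper bound for $g'(0)$, with $g=f/t^2$ and $\nu=1-\gamma$, gives $f_3\le1/A$.

The claim follows. By (9), if $\xi<1$, then $L_n^c>0$ on $\mathcal C_k$ for all large $n$.

For the converse, take a nonzero $g\in\mathcal S(\tau)$ with $\tau<1$, and let $G_k$ be given by (7). Define $P_n\in\mathcal C_k$, with $\|P_n\|=1$, by taking $P_n(1-u)$ proportional to $w(k^2u)(1-u)G_k(u)$. In the four cases above we use, respectively,

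$$w(t)=t,\qquad w(t)=t,\qquad w(t)=t^2,\qquad w(t)=t(t-t_n)^2 .$$

By Lemma 4(c), $R_n\to g'(0)/(12\|tg\|_\gamma)$ if $c=\frac12$, and $R_n\to-\omega g(0)/\|t^rg\|_\gamma$ otherwise. In the last case this uses $\beta_1t_n^2/\lambda^2-2\beta_2t_n/\lambda+\beta_3=-\omega$.

By Lemma 5 these limits come arbitrarily close to $-\omega/A$. So if $\xi>1$, a suitable $g$ gives $L_n^c(P_n)<0$ for all large $n$. Lemma 1 now shows that $K_n^c/k_n\to1$.

Since $k_n^2/n\to0$, relation (1) shows that a larger $r$ gives a larger order of $k_n$. For $r=3$, the constant $\omega$ is smallest at $y=1/\sqrt{12}$, that is, at $c=c_*$. ∎

**Proof of Theorem 2.** Put $\kappa=\min(\kappa_{\gamma_0},\kappa'_{\gamma_1})$.

*Upper bound.* If $\tau>\kappa_{\gamma_0}$, there is $f\in\mathcal S(\tau)$ with $f(0)=0$ and $\Lambda_{\gamma_0}(f)<0$. By Lemma 4(c), $L_n^U$ is eventually negative on the polynomials (8), which have degree at most $\tau\sqrt n+2$. The same argument applies at the other end. Hence $\limsup K_n^U/\sqrt n\le\kappa$.

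*Lower bound.* Let $\tau<\tau_1<\kappa$. Suppose that along a subsequence there are $P_n\in\mathcal C_{\tau\sqrt n}$ with $\|P_n\|=1$ and $L_n^U(P_n)\le0$. By Lemma 4(a), we may assume that the rescalings of $P_n$ at the two ends converge to $f^0,f^1\in\mathcal E(\tau)$, and that

$$\|f^0\|_{\gamma_0}+\|f^1\|_{\gamma_1}\le1 .$$

Take $M$ from Lemma 3(c) for $\tau_1$ and $\varepsilon=\frac12$. Choose $\sigma>0$ with $\tau+2(M+1)\sigma<\tau_1$. Let $\Phi_n$ be the polynomial (7) for $g=\phi_\sigma$ and $N=\sqrt n$, divided by its value at $0$. The Fourier coefficients in (7) are nonnegative, so $0\le\Phi_n\le1$ on $[0,1]$.

With $H_n=(1-\Phi_n)^{M+1}$, write $P_n=P_n^0+P_n^1+P_n^2$, where

$$P_n^0=P_n\,(1-H_n(u)),\quad P_n^1=P_n\,H_n(u)(1-H_n(1-u)),\quad P_n^2=P_n\,H_n(u)H_n(1-u).$$

All three belong to $\mathcal C_{\tau_1\sqrt n}$. By Lemma 4(a), the sequences $a_0(n)P_n^0(u)$ and $a_1(n)P_n^1(1-u)$ are localized. Their limits are

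$$g^j=f^j\big(1-(1-\phi_\sigma)^{M+1}\big)\in\mathcal S(\tau_1),\qquad j=0,1.$$

Since $\tau_1<\kappa$, Lemma 4(c) shows that $L_n^U(P_n^0)$ and $L_n^U(P_n^1)$ have nonnegative limits. It also shows that

$$\|P_n^2\|\to1-\|g^0\|_{\gamma_0}-\|g^1\|_{\gamma_1}.$$

This limit is positive, because $\|g^j\|_{\gamma_j}<\|f^j\|_{\gamma_j}$ unless $f^j=0$.

The polynomial $P_n^2$ vanishes to order greater than $M$ at both ends. So $b_i(P_n^2)=0$ for $i^*\le M$. By (3) and Lemma 3(c), $L_n^U(P_n^2)\ge\frac12\|P_n^2\|$. Therefore $\liminf L_n^U(P_n)>0$, a contradiction. We have proved that $K_n^U/\sqrt n\to\kappa$ almost surely.

*Positivity.* Lemmas 1 and 3(d) rule out $K_n^U=o(\sqrt n)$. So $\kappa>0$.

*Finiteness.* We have $\Delta_i\sim E_ii^{-1-\gamma_0}$, and $E_s^2>3E_{s-1}E_{s+1}$ for infinitely many $s$. So there is $s\ge2$ with

$$\Delta_s^2>2\Delta_{s-1}\Delta_{s+1}.\tag{10}$$

Suppose that $G$ realizes $(\hat m^U_0,\dots,\hat m^U_\alpha)$. Let $\bar d_i=\int\binom niu^i(1-u)^{n-i}dQ_G$. The Cauchy–Schwarz inequality gives, for large $n$,

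$$\bar d_s^{\,2}\le2\bar d_{s-1}\bar d_{s+1}.\tag{11}$$

Every polynomial $w(i)$ of degree at most $\alpha+1$ with $w(0)=w(n)=0$ equals $b_i(P)$ for some $P$ of the same degree vanishing at $0$ and $1$. Hence for all such $w$,

$$\sum_iw(i)D_i=\sum_iw(i)\bar d_i.\tag{12}$$

Choose $\sigma$ so small that $\phi_\sigma>0$ on $[0,s+1]$, and let $\Phi_n$ be as above. Put $\rho(i)=i(1-i/n)\Phi_n(i/n)$. By Lemma 3(a), $\sum\rho(i)D_i\le Ca_0(n)$.

Given $0<\varepsilon<1$, let $m=\lceil\sqrt{n/\varepsilon}\,\rceil$. Define a polynomial $\Psi$ of degree $m$ by

$$\Psi(n\sin^2\theta)=\frac{\sin(2m+1)\theta}{(2m+1)\sin\theta}.$$

Then $\Psi(0)=1$, and $\Psi(x)^2\le\varepsilon/(4x)$ on $(0,n]$. For $l\in\{s-1,s,s+1\}$ put

$$w_l(i)=\rho(i)\,\Psi(i-l)^{2s}\prod_{0<j<l}\frac{i-j}{l-j}.$$

This polynomial vanishes at the integers $0\le i<l$ and equals $\rho(l)$ at $l$. For integers $l<i\le n$ the product has at most $s$ factors, each at most $2(i-l)$. So $|w_l(i)|\le\varepsilon\rho(i)$ there.

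The degrees of $\rho$ and $w_l$ are $O(\sqrt n)$. If $\kappa=\infty$, then for large $n$ we may use both in (12), and we get

$$\rho(l)|D_l-\bar d_l|\le\varepsilon\sum_i\rho(i)(D_i+\bar d_i)=2\varepsilon\sum_i\rho(i)D_i\le C\varepsilon a_0(n).$$

Here $C$ does not depend on $\varepsilon$, and $\rho(l)\to l\phi_\sigma(l)>0$. For small $\varepsilon$, this and Lemma 3(a) make (10) and (11) incompatible. Thus $\kappa<\infty$.

Applying these conclusions to a law with $\gamma_0=\gamma_1=\gamma$ and using independence, we obtain $0<\kappa_\gamma<\infty$ almost surely.

*Nondegeneracy.* Let $f=t(1-t)^2\phi_\tau\in\mathcal S(\tau)$. Then $b_1^\infty(f)=1$ and $b_2^\infty(f)=2\phi_\tau'(0)-2\le-2$. For $Y>1$, the event

$$\{\Delta_1\le1,\ S_2\le1/Y,\ Y\le S_3\le Y+1\}$$

has positive probability. On it $\Delta_2\ge\int_{1/Y}^Yt^{-1-\gamma}dt$, and $\mathsf E(\Delta_i\mid S_1,S_2,S_3)\le CY^{-1-\gamma}i^{|1+\gamma|}$ for $i\ge3$. So on this event

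$$\mathsf E(\Lambda_\gamma(f)\mid S_1,S_2,S_3)\le1-2\int_{1/Y}^Yt^{-1-\gamma}dt+CY^{-1-\gamma}.$$

The right side is negative for large $Y$. Hence $\mathsf P(\kappa_\gamma\le\tau)\ge\mathsf P(\Lambda_\gamma(f)<0)>0$. ∎

Theorem 1 does not cover heavy upper tails or supports that do not start at zero. In Theorem 2 we have no closed form for the law of $\kappa_\gamma$.

## Examples

We take the two models of [6]. In Example 1, $X\sim Beta(\frac12,1)$. Here $Q(u)=u^2$, $\gamma_0=-2$, $\gamma_1=-1$ and $a_1(t)\sim2/t$. In Example 2, $X\sim Exp(1)$. Here $\gamma_0=-1$, $\gamma_1=0$, $a_1=1$ and $Q(1-1/n)=\log n$.

**Table 1. Asymptotic number of realizable moments, computed from Theorems 1 and 2. Constants are rounded, and the last row holds in distribution.**

| Estimate | $Beta(\frac12,1)$ | $Exp(1)$ |
|---|---|---|
| $c=0$ (plug-in) | $4.58\,n^{1/3}$ | $3.72\,\sqrt n\,(\log n)^{-1/4}$ |
| $c=c_*$ | $5.93\,n^{3/8}$ | $5.02\,\sqrt n\,(\log n)^{-1/6}$ |
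| $c=0.35$ | $5.78\,n^{3/8}$ | $4.85\,\sqrt n\,(\log n)^{-1/6}$ |
| $c=1/2$ | $4.06\,n^{1/3}$ | $3.65\,\sqrt n\,(\log n)^{-1/4}$ |
| $c=1$ | $3.36\,n^{1/4}$ | $2.83\,\sqrt n\,(\log n)^{-1/2}$ |
| unbiased | $\min(\kappa_{-2},\kappa'_{-1})\sqrt n$ | $\min(\kappa_{-1},\kappa'_{0})\sqrt n$ |

The position $c=0.35$ was chosen in [3] on the basis of simulations for a different purpose. It lies in the range with the best order of growth, and its $k_n$ is asymptotically within 4% of the optimum for every $F$ covered by Theorem 1.

The consistency theorem of [6] allows any $\alpha\to\infty$ with $\alpha=o(n)$. In Example 1, however, the plug-in moments cease to be realizable at $\alpha\sim(96n)^{1/3}$. There is no conflict with consistency. For larger $\alpha$, with probability tending to one, the quantile estimate is computed from a vector that is not the transformed moment vector of any continuous distribution.

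## REFERENCES

1. Greenwood J.A., Landwehr J.M., Matalas N.C., Wallis J.R. (1979) Probability weighted moments: definition and relation to parameters of several distributions expressable in inverse form. *Water Resources Research*, 15: 1049-1054.
2. Hosking J.R.M. (1990) L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B*, 52: 105-124.
3. Hosking J.R.M., Wallis J.R., Wood E.F. (1985) Estimation of the generalized extreme-value distribution by the method of probability-weighted moments. *Technometrics*, 27: 251-261.
4. Landwehr J.M., Matalas N.C., Wallis J.R. (1979) Probability weighted moments compared with some traditional techniques in estimating Gumbel parameters and quantiles. *Water Resources Research*, 15: 1055-1064.
5. Hosking J.R.M., Wallis J.R. (1995) A comparison of unbiased and plotting-position estimators of L moments. *Water Resources Research*, 31: 2019-2025.
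6. Sborshchikovi A. (2017) On nonparametric quantile function estimation using transformed moments. *Bull. Georg. Natl. Acad. Sci.*, 11, no. 3.
7. Alvarez L.A.F., Chiann C., Morettin P.A. (2022) Inference on model parameters with many L-moments. arXiv:2210.04146.
8. Kadane J.B. (1971) A moment problem for order statistics. *Ann. Math. Statist.*, 42: 745-751.
9. Papadatos N. (2017) On sequences of expected maxima and expected ranges. *J. Appl. Probab.*, 54: 1144-1166.
10. Hosking J.R.M., Wallis J.R. (1997) Regional Frequency Analysis: An Approach Based on L-Moments. *Cambridge University Press.*
11. Bingham N.H., Goldie C.M., Teugels J.L. (1987) Regular Variation. *Cambridge University Press.*
12. Mastroianni G., Totik V. (2000) Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.*, 16: 37-71.
13. Lorentz G.G. (1963) The degree of approximation by polynomials with positive coefficients. *Math. Ann.*, 151: 239-251.
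14. Holt J.J., Vaaler J.D. (1996) The Beurling–Selberg extremal functions for a ball in Euclidean space. *Duke Math. J.*, 83: 203-248.
15. Boas R.P. (1954) Entire Functions. *Academic Press, New York.*
16. Griffith J.L. (1955) Hankel transforms of functions zero outside a finite interval. *J. Proc. Roy. Soc. New South Wales*, 89: 109-115.
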